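# Optimality to All Orders of a Misspecification-Robust Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** I show that the nonparametric bootstrap without recentering is optimal for inference on pseudo-true values. For every order of accuracy, a sufficiently iterated one-sided bootstrap $t$ test is uniformly most powerful against local alternatives, to that order, among all tests that are equally accurate under misspecification. The competing tests need not be smooth or based on resampling. In particular, no use of implied probabilities can improve on the bootstrap while remaining robust. The symmetric and Wald bootstrap tests maximize a weighted average power to all orders. Among efficient definitions of the pseudo-true value, empirical likelihood and exponentially tilted empirical likelihood give the highest power through order $n^{-1}$, and I compute the loss from any other choice. If size is controlled only under correct specification, the optimality can fail at order $n^{-1}$.

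## 1 Introduction

This paper proves that the misspecification-robust bootstrap is most powerful to every order of its asymptotic expansion. Lee (2016) studied this bootstrap for the empirical likelihood (EL), exponential tilting (ET), and exponentially tilted empirical likelihood (ETEL) estimators. It resamples from the empirical distribution, studentizes with a robust variance, and omits the recentering of Hall and Horowitz (1996). Lee showed that it improves the accuracy of size and coverage. Accuracy alone leaves three questions open.

First, can another procedure do better? Brown and Newey (2002) resample from implied probabilities, which estimate the distribution efficiently when the model is correct. In Lee's simulations this gives narrower intervals, and he suggests that shrinking the implied probabilities toward $1/n$ might combine efficiency with robustness. Theorem 1 shows that the power gain of any one-sided test over the bootstrap is bounded by a constant times the difference in their null rejection probabilities. The remainder is smaller than any prescribed power of $n^{-1}$. Theorem 2 is a counterpart for symmetric and Wald tests.

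Second, which pseudo-true value should be used? Efficient estimators agree under correct specification, but they define different robust testing problems. Theorem 3 shows that EL and ETEL yield the most powerful robust tests through order $n^{-1}$. This is a testing analogue of the higher-order efficiency results of Newey and Smith (2004) and Schennach (2007).

Third, what does robustness cost? Theorem 4 shows that a researcher who is certain of the model can typically gain power of order $n^{-1}$ at a chosen alternative. By Theorem 1, such a gain forces a size distortion of nearly order $n^{-1/2}$ under local misspecification.

The closest earlier work is the theory of higher-order efficiency of tests. First-order efficiency generally implies efficiency through order $n^{-1/2}$ (Bickel, Chibisov, and van Zwet, 1981), and Pfanzagl (1985) developed the theory at that order for functionals in nonparametric models. At order $n^{-1}$, curved parametric models generally have no uniformly best test (Efron, 1975; Pfanzagl and Wefelmeyer, 1978; Amari, 1985). Theorems 3 and 4 follow the geometric ideas of that literature. Exact optimal similar tests exist for linear hypotheses in full exponential families (Lehmann and Romano, 2005, Chapter 4). For the nonlinear Behrens–Fisher hypothesis, Pfanzagl (1974) proved a finite-order optimality property of tests of the type proposed by Welch (1947).

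Bootstrap theory has mainly concerned accuracy (Beran, 1988; Hall and Martin, 1988; Hall, 1992; He, Lam, and Yan, 2026) or efficient estimation of sampling distributions (Beran, 1982). Bravo (2003) compares second-order power within a class of nonparametric likelihood tests, and Kang (2026) studies first-order efficiency under misspecification. I know of no earlier result that gives optimality to all orders, against all tests, for general nonlinear functionals.

Section 2 explains the idea. Sections 3 and 4 define the statistics and the bootstrap. Section 5 states the results, Section 6 applies them to auxiliary moments, and Section 7 concludes. Proofs are in Appendix A.

## 2 Optimality through Robustness

An overidentified model is curved, and the data contain overidentifying residuals that are approximately ancillary. The best way to use these residuals depends on the alternative. This is why a uniformly best test generally fails to exist at order $n^{-1}$.

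Under misspecification, the means of the residuals become nuisance parameters. The local problem then has one statistic $Z$ for the parameter of interest and a vector $Y$ of statistics whose means are free under the null. To any order, the bootstrap rejects when $Z$ exceeds a polynomial in $Y$.

Derivatives of the null likelihood with respect to the nuisance parameters generate every polynomial in $Y$. A linear combination of them can therefore be matched to the alternative likelihood along the bootstrap's rejection boundary, one power of $n^{-1/2}$ at a time. The generalized Neyman–Pearson argument (Lehmann and Romano, 2005, Section 3.6) then bounds the power of every other test.

## 3 Estimators and Test Statistics

Let $X_1,\dots,X_n$ be iid with law $P$ and empirical distribution $P_n$. Write $Qb=\int b\,dQ$. I consider estimators $\beta(Q)$ that solve a just-identified system $Q\psi(\cdot,\beta)=0$. The pseudo-true value is $\beta_0=\beta(P)$.

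The leading examples start from a moment function $g(x,\theta)$ with Jacobian $G(x,\theta)$. EL and ET solve $\min_\theta\max_\lambda P_n\rho(\lambda'g)$, with $\rho(y)=\log(1-y)$ and $\rho(y)=1-e^y$ respectively. Let $\rho_r$ denote the $r$th derivative of $\rho$. The systems for $\beta=(\theta,\lambda)$, and for the ETEL parameter $\beta=(\theta,\lambda,\kappa,\tau)$ (Schennach, 2007, Lemma 9), are
$$
\psi=\rho_1(\lambda'g)\begin{pmatrix}G'\lambda\\ g\end{pmatrix},
\qquad
\psi_{\rm ETEL}=\begin{pmatrix}
e^{\lambda'g}G'(\kappa+\lambda g'\kappa-\lambda)+\tau G'\lambda\\
(\tau-e^{\lambda'g})g+e^{\lambda'g}gg'\kappa\\
e^{\lambda'g}g\\
e^{\lambda'g}-\tau
\end{pmatrix}.\tag{3.1}
$$

The parameter of interest is $\eta(\beta)\in\mathbf R^k$, and $\eta(Q)$ abbreviates $\eta(\beta(Q))$. With $\Gamma=P\,\partial_\beta\psi(\beta_0)$, its influence function and asymptotic variance are
$$
\ell=-\nabla\eta(\beta_0)\Gamma^{-1}\psi(\cdot,\beta_0),\qquad \Sigma=P\ell\ell'.
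$$
Let $\Sigma(Q)$ be the same expression computed from $Q$, so that $\Sigma(P_n)$ is the robust variance estimator. When $k=1$, write $\Sigma=\sigma^2$ and $\hat\sigma=\sigma(P_n)$. Define
$$
H(Q,Q')=\sqrt n\,\Sigma(Q')^{-1/2}\{\eta(Q')-\eta(Q)\}.
$$
The *one-sided case* uses $k=1$ and $R(H)=H$. The *two-sided case* uses $R(H)=\|H\|$ and covers symmetric $t$ tests and Wald tests. Undefined statistics are given arbitrary measurable values.

Statements about *correct specification* refer to the systems (3.1), with $\eta$ a function of $\theta$. They mean that $Pg(\theta_0)=0$, $\lambda_0=0$, $\Omega=Pgg'$ is nonsingular, and $G_0=PG$ has full column rank, where $g$ and $G$ are evaluated at $\theta_0$. In this case
$$
\ell=-\nabla\eta\,(G_0'\Omega^{-1}G_0)^{-1}G_0'\Omega^{-1}g.\tag{3.2}
$$
Let $w$ be a vector of functions forming an orthonormal basis of $\{c'g:G_0'c=0\}$ in $L^2(P)$. These are the overidentifying residuals. They satisfy $P\ell w=0$.

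## 4 The Bootstrap Procedure

Let $z_0(u)$ be the $u$ quantile of $R(Z)$ for $Z\sim N(0,I_k)$, and set $z_0(u;Q)=z_0(u)$. Let $Q'$ be the empirical distribution of $n$ draws from $Q$. Define recursively
$$
\pi_j(u;Q)=\Pr\{R(H(Q,Q'))\le z_j(u;Q')\},\qquad
z_{j+1}(u;Q)=z_j\big(\pi_j^{-1}(u;Q);Q\big).
$$
Here $\pi_j^{-1}(u;Q)=\inf\{u'\in[0,1]:\pi_j(u';Q)\ge u\}$, with $\inf\emptyset=1$. These functions are nondecreasing in $u$.

The test $\delta_j$ of $H_0:\eta=\eta_n$ rejects when
$$
R(T_n)>z_j(1-\alpha;P_n),\qquad T_n=\sqrt n\,\Sigma(P_n)^{-1/2}\{\eta(P_n)-\eta_n\}.
$$
Thus $\delta_1$ is Lee's test, up to the convention for quantiles of a discrete law, and $\delta_2,\delta_3,\dots$ are its iterates. Nothing is recentered or reweighted. Throughout, $0<\alpha<1/2$, $z=z_0(1-\alpha)$, and $\varphi$ is the standard normal density.

## 5 Main Results

The assumptions involve an integer $q$, a constant $M$, and an envelope $F\ge1$ with $PF^q\le M$.

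**Assumption 1.** There is a ball $\mathcal B$ of radius at most $M$, containing the ball of radius $1/M$ about $\beta_0$, on which $\psi(x,\cdot)$ and $\eta$ are $q$ times continuously differentiable. Their derivatives of orders $0,\dots,q$ are bounded by $F(x)$ and $M$ respectively. Moreover, $P\psi(\beta_0)=0$, $\|\Gamma^{-1}\|\le M$, $\Sigma\ge I/M$, and $\|\Gamma^{-1}P\partial_\beta\psi(\beta)-I\|\le1-1/M$ on $\mathcal B$.

**Assumption 2.** There are at most $M$ functions $b_r$, with $|b_r|\le F$, that have the following property. Whenever $Q$ is finitely supported and $\max_r|Qb_r-Pb_r|\le1/M$, the estimator $\beta(Q)$ is a root of $Q\psi$ in $\mathcal B$.

**Assumption 3.** Write $x=(x_1,x^\circ)$ with $x_1$ scalar. For some probability measure $\varpi$,
$$P\ge M^{-1}({\rm Leb}_{[0,1]}\times\varpi).$$
For $\varpi$-almost every $x^\circ$, the mixed derivatives of $\psi$ of orders at most $q$ in $x_1$ and in $\beta$ are bounded by $M$ on $[0,1]\times\mathcal B$. Also,
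$$\iint(\partial_{x_1}\ell)(\partial_{x_1}\ell)'\,dx_1\,d\varpi\ge I/M.$$

Assumption 2 says that the estimator selects the right root. For (3.1) it follows from the usual compactness, Lipschitz, and unique-optimum conditions: take for the $b_r$ the criterion functions on a finite net and their Lipschitz bounds, together with the corresponding terms defining $\kappa$ and $\tau$. Assumption 3 requires one continuous variable, rescaled if necessary, that affects the influence function. All other variables may be discrete.

The assumptions cover correct specification and local and global misspecification together. In contrast, Lee's Assumptions 3(a) and 4 require a positive definite $P\psi\psi'$ and a joint Cramér condition. Both fail at $\lambda_0=0$, where the first block of $\psi$ vanishes identically.

Each result below holds when $q$ is large enough, depending only on the dimensions, $j$, and the stated exponents. For ET and ETEL this is an exponential moment condition. Constants $C,c,K,n_0$ depend on $P$ only through $q$ and $M$, except in Theorems 3 and 4, which concern a fixed $P$.

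**Proposition 1.** *Under Assumptions 1–3, for each $j\ge0$ and $u\in(0,1)$,*
$$
|\pi_j(u;P)-u|\le
\begin{cases}Cn^{-(j+1)/2}&\text{in the one-sided case},\\ Cn^{-(j+1)}&\text{in the two-sided case}.\end{cases}
$$

These are the classical rates of Hall and Martin (1988). What is needed here is their uniformity without a joint Cramér condition; see Song (2018) for uniform expansions under a weak Cramér condition. The case $j=1$ includes the $O(n^{-2})$ rate for Wald tests anticipated in Lee's Remark 2.

Define the neighborhood and the local null hypothesis
$$
\mathcal N_n(K)=\Big\{P'\ll P:\ \Big|\frac{dP'}{dP}-1\Big|\le\frac12,\ \ P\Big(\frac{dP'}{dP}-1\Big)^2\le\frac{K^2}{n}\Big\},
$$
$$
\mathcal H_n(K)=\{P'\in\mathcal N_n(K):\eta(P')=\eta_n\}.
$$
Here $\beta(P')$ is the root of $P'\psi$ in $\mathcal B$. By the Cauchy–Schwarz inequality and the implicit function theorem, all laws in $\mathcal N_n(\log^2n)$ satisfy Assumptions 1–3 for large $n$, with a common larger $M$. Hence Proposition 1 holds uniformly over them.

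A *test* is any measurable function $\delta$ of the sample with values in $[0,1]$. It may be chosen with knowledge of $P$. Put
$$d(P')=E_{P'}\delta-E_{P'}\delta_j.$$

**Theorem 1.** *Consider the one-sided case under Assumptions 1–3. Fix $j\ge1$ and $A,\varepsilon,\bar t>0$. For $0<t\le\bar t$, let $\eta_n=\eta(P)-t\sigma/\sqrt n$. There are constants $C,c,K,n_0>0$ such that, for $n\ge n_0$, some $P_0\in\mathcal H_n(K)$ has the following property. Every test $\delta$ satisfies*
$$
\begin{aligned}
&d(P)+ct\,E_P\Big[|\delta-\delta_j|\min\{1,|T_n-z_j(1-\alpha;P_n)|\}\Big]\\
&\qquad\le C\,d(P_0)_+ +Cn^{-1/2+\varepsilon}\sup_{\mathcal H_n(K)}|d|+Cn^{-A}.
\end{aligned}\tag{5.1}
$$
*If $P$ is correctly specified, $P_0$ can be chosen correctly specified. In particular, for any $P$, if $\sup_{P'\in\mathcal H_n(K)}|E_{P'}\delta-\alpha|\le e_n$, then*
$$
E_P\delta\le E_P\delta_j+C\big(e_n+n^{-(j+1)/2}\big).\tag{5.2}
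$$

The test $\delta_j$ uses no knowledge of $P$ or $t$. Thus (5.2) says that it is uniformly most powerful among approximately similar tests, to the full order of its own accuracy.

**Remark 1.** The competitor may resample from implied probabilities with any data-dependent shrinkage. By (5.1) with $j=1$, any power it gains over Lee's test appears, at the same or a larger order, as a change in null rejection probability. This holds whether or not the model is correct at $P$.

**Remark 2.** Suppose a lower confidence bound has coverage error at most $e_n$ on $\mathcal N_n(K)$. By (5.2), it covers each false value $\eta(P)-t\sigma/\sqrt n$, $0<t\le\bar t$, at least as often as the bootstrap bound does, up to $C(e_n+n^{-(j+1)/2})$. The same applies to each end of an equal-tailed interval.

**Remark 3.** The second term on the left of (5.1) penalizes disagreement with the bootstrap. An accurate test can match its power only by making essentially the same decisions, except when $T_n$ is close to the critical value.

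Two-sided tests cannot be uniformly most powerful. Following Wald (1943), I compare average power instead. Mixture bounds of the following form are used by Elliott, Müller, and Watson (2015).

**Theorem 2.** *Consider the two-sided case under Assumptions 1–3, with $\eta_n=\eta(P)$. Fix $j\ge1$ and $A,t>0$. For $n\ge n_0$ there are a number $c_n\in(0,C]$ and probability measures $\Pi_0$ on $\mathcal H_n(\log^2n)$ and $\Pi_1$ on $\mathcal N_n(\log^2n)$ such that every test satisfies*
$$
\int d(P')\,\Pi_1(dP')\le c_n\int d(P')\,\Pi_0(dP')+Cn^{-A}.
$$
*On the support of $\Pi_1$, $\sqrt n\,\|\Sigma^{-1/2}\{\eta(P')-\eta_n\}\|=t+o(1)$.*

*Consequently, a test whose rejection probability is at most $\alpha+e_n$ on $\mathcal H_n(\log^2n)$, with $e_n\ge0$, exceeds $\delta_j$ in $\Pi_1$-average power by at most $C(e_n+n^{-(j+1)})$.*

Conservative competitors are allowed here. Even without iteration, no robust level-$\alpha$ test beats Lee's symmetric or Wald test at all these alternatives by more than $O(n^{-2})$.

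Now let $P$ be correctly specified, and consider another estimating system with pseudo-true value $\tilde\eta$. Call it *efficient* if it gives the true value and the influence function (3.2) at every correctly specified law whose density with respect to $P$ is uniformly close to one. Define a symmetric matrix $B$ by
$$
\tilde\eta\big((1+\epsilon c'w)P\big)=\eta(P)+\epsilon^2c'Bc+O(\epsilon^3).\tag{5.3}
$$
The left side is defined by the estimating equations even if the measure is signed.

**Theorem 3.** *Let $P$ be correctly specified, $j\ge2$, $t>0$, and $\eta_n=\eta(P)-t\sigma/\sqrt n$. Let $\delta_j$ be the one-sided test based on EL or ETEL, and let $\tilde\delta_j$ be the one based on any efficient system. If both systems satisfy Assumptions 1–3, then*
$$
E_P\tilde\delta_j=E_P\delta_j-\frac{t\,\varphi(z-t)\operatorname{tr}(B^2)}{n\sigma^2}+o(n^{-1}).\tag{5.4}
$$
*For EL and ETEL, $B=0$. For ET, $B=-\tfrac12P[\ell ww']$.*

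By Theorem 1, the right side of (5.4) also bounds the power of every test of $\tilde\eta=\eta_n$ whose local null rejection probability is uniformly $\alpha+o(n^{-1})$. The EL and ETEL double bootstraps are therefore optimal through order $n^{-1}$ jointly over tests and efficient pseudo-true values.

**Theorem 4.** *Let $P$ be correctly specified and satisfy Assumptions 1–3, and let $j\ge1$. Suppose that the asymptotic covariance between $\sqrt n\,\hat\lambda$ and $\sqrt n(\hat\sigma-\sigma)$ is not zero. Then for all but finitely many $t>0$, with $\eta_n=\eta(P)-t\sigma/\sqrt n$, there are one-sided tests $\delta$ such that, for every fixed $K$:*

*(a) $d(P')=O(n^{-3/2})$ uniformly over the correctly specified $P'\in\mathcal H_n(K)$;*

*(b) $d(P')=O(n^{-1/2})$ uniformly over $\mathcal H_n(K)$;*

*(c) $n\,d(P)$ converges to a strictly positive limit.*

Thus Theorem 1 is false if the null hypothesis is restricted to correctly specified laws. Also, the exponent $1/2$ in (5.1) cannot be increased.

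## 6 Application: Auxiliary Moments

Hellerstein and Imbens (1999) reweight a sample to match known population moments. In the simplest version, $g=(y-\theta,x')'$, where $x$ is claimed to have mean zero. Suppose that the claim is true, that the data are bounded, and that $Pxx'=I$. Suppose also that the conditional density of $y$ is bounded below on an interval, for a set of $x$ of positive probability. Then $w=x$, and $\ell$ is the residual from the linear regression of $y$ on $(1,x')$.

By Theorem 3, the robust ET test loses power
$$
\frac{t\,\varphi(z-t)}{4n\sigma^2}\sum_{a,b}\big(P[\ell x_ax_b]\big)^2+o(n^{-1})
$$
relative to EL. The leading term is positive exactly when the residual is correlated with a quadratic function of the auxiliary variables.

To check the condition of Theorem 4, take $P_\epsilon=(1+\epsilon c'x)P$. The EL influence function at $P_\epsilon$ is $(\ell-b_\epsilon'x)/(1+\epsilon c'x)$ with $b_\epsilon=O(\epsilon)$. Hence
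$$\sigma^2(P_\epsilon)=\sigma^2-\epsilon P[\ell^2c'x]+O(\epsilon^2),$$
and the condition is $P[\ell^2x]\ne0$. Under this form of heteroskedasticity, trusting the auxiliary moments can buy power of order $n^{-1}$. Theorem 1 shows that no equally accurate robust test can collect that gain.

## 7 Conclusion

Requiring accuracy under misspecification singles out an optimal one-sided test to every order, and the iterated bootstrap without recentering attains it. What remains to be chosen is the pseudo-true value. For that choice, EL and ETEL are best through order $n^{-1}$. The results concern local alternatives, smooth estimating equations with sufficiently many moments, and bootstrap probabilities computed without simulation error.

## A Appendix: Lemmas and Proofs

### A.1 Conventions

Let $h=n^{-1/2}$, with $n$ large. The integer $N$ is a fixed order of expansion, chosen as large as needed.

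Write $Y=O_*(a)$ if, for each $p$, $\|Y\|_{L^p}\le Ca$ once $q$ is large enough. An event holds *with overwhelming probability* (w.o.p.) if, for each $A$, it fails with probability at most $Cn^{-A}$ once $q$ is large enough. Each final bound uses only finitely many such orders. Markov's inequality and the union bound give three facts:

- If $Y=O_*(a)$, then $|Y|\le an^\varepsilon$ w.o.p. for each $\varepsilon>0$.
- Polynomially many events that hold w.o.p., uniformly, hold simultaneously w.o.p.
- If an event holds w.o.p., then w.o.p. its conditional failure probability is at most $h^N$.

Let $Q_0=P$, and let $Q_{i+1}$ be the empirical distribution of $n$ draws from $Q_i$. Let $E_i$ denote expectation given everything up to $Q_i$.

Let $f$ be a finite vector of products of derivatives, including order zero, of the components of $\psi(x,\cdot)$ at $\beta_0$. It is enlarged finitely often as needed. Put
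$$\mu=Pf,\qquad \mu_i=Q_if,\qquad S_i=(\mu_{i+1}-\mu_i)/h.$$
A *smooth* function is defined near $\mu$ and $h=0$ and has derivatives bounded by constants. It is extended by a cutoff where necessary. The symbol $\operatorname{poly}$ denotes a polynomial whose degree and coefficients are bounded by constants. Its coefficients may depend on $n$.

### A.2 Lemmas

The first lemma is a reduction to smooth functions of means, as in Bhattacharya and Ghosh (1978).

**Lemma 1.** *For each $i$, $S_i=O_*(1)$. There are smooth functions $\beta^\flat,\eta^\flat,\Sigma^\flat$ whose values at $\mu_i$ are w.o.p. within $O(h^{N+1})$ of $\beta(Q_i),\eta(Q_i),\Sigma(Q_i)$. Moreover, w.o.p.,*
$$
H(Q_i,Q_{i+1})=\mathsf A(\mu_i,\mu_i+hS_i)S_i+O(h^N),
$$
*where $\mathsf A$ is smooth. Writing $\mathsf A(\mu')=\mathsf A(\mu',\mu')$, we have $\mathsf A(\mu)(f-\mu)=\Sigma^{-1/2}\ell$, and w.o.p. $\mathsf A(\mu_i)f$ has identity covariance under $Q_i$.*

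*Proof.* Conditional applications of Rosenthal's inequality give $Q_ib-Pb=O_*(h)$ whenever $b$ is bounded by a power of $F$. Apply this to $f$, to powers of $F$, to the $b_r$, and to $\partial_\beta\psi$ on a finite net of $\mathcal B$. Then w.o.p. $\beta(Q_i)$ is a root in $\mathcal B$, and $\|\Gamma^{-1}Q_i\partial_\beta\psi-I\|\le1-1/(2M)$ on $\mathcal B$. Hence
$$
\|Q_i\psi(\beta)-Q_i\psi(\beta')\|\ge c\|\beta-\beta'\|\quad\text{on }\mathcal B.\tag{A.1}
$$

Replace $\psi$ and $\eta$ by their Taylor polynomials of degree $N+2$ at $\beta_0$. By the implicit function theorem, the root, parameter, and sandwich variance of this system are smooth functions $\beta^\flat,\eta^\flat,\Sigma^\flat$ of $Qf$. Since $\beta^\flat(\mu_i)-\beta_0=O_*(h)$, the Taylor remainders in $\psi$, $\eta$, and their first derivatives contribute $O(h^{N+1})$ w.o.p. With (A.1), this gives the stated approximations.

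Set
$$
\mathsf A(\mu',\mu'')=\Sigma^\flat(\mu'')^{-1/2}\int_0^1\nabla\eta^\flat(\mu'+s(\mu''-\mu'))\,ds.
$$
The remaining claims hold because $\nabla\eta^\flat(\mu_i)(f-\mu_i)$ is the influence function of the Taylor system at $Q_i$. ∎

Fix $i$ and write $S=S_i$. Consider a statistic
$$U=a+\mathsf A(\mu_i)S+hU_1$$
and a scalar weight $V$. Here $a$ is a bounded constant, and $U_1,V$ are polynomials in $(S,h)$ with coefficients smooth in $\mu_i$.

The conditional cumulants of $S$ of order $r\ge2$ are $h^{r-2}$ times those of $f$ under $Q_i$. So $E_i[Ve^{\mathrm i\xi'U}]$ has a formal expansion in $h$, whose coefficients are polynomials in $\xi$ times $e^{\mathrm i\xi'a-\|\xi\|^2/2}$. Let $p_{V,U}$ be its inverse Fourier transform, truncated at a sufficiently high order. After $f$ is enlarged, the coefficients of $p_{V,U}$ are smooth in $\mu_i$.

**Lemma 2.** *For each $y$ in a fixed bounded set, w.o.p.,*
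$$
E_i[V\,1\{R(U)\le y\}]=\int_{R(x)\le y}p_{V,U}(x)\,dx+O(h^N),
$$
*and $E_iV=\int p_{V,U}+O(h^N)$.*

The proof integrates by parts in a continuous component of the data, a device used by Bally and Caramellino (2016).

*Proof.* **Low frequencies.** Expand $e^{\mathrm ih\xi'U_1}$ by Taylor's formula. The expectation of each term is a derivative of the characteristic function of $S$ at $\mathsf A(\mu_i)'\xi$. Next expand the logarithm of that characteristic function, together with its derivatives. The required moments of $Q_i$ are bounded w.o.p. For some fixed $D$, and $\|\xi\|\le n^{1/7}$, this gives
$$
|E_i[Ve^{\mathrm i\xi'U}]-\hat p_{V,U}(\xi)|\le Ch^{N+2}(1+\|\xi\|)^D.
$$
No inverse covariance of $f$ is used. Taking $\xi=0$ gives the second claim. Choose $\nu>0$ so small that the integral of this bound over $\|\xi\|\le n^\nu$ is $O(h^{N+1})$.

**High frequencies.** I show that, for every $A$,
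$$
E\big|E_i[Ve^{\mathrm i\xi'U}]\big|^2\le Cn^{-A}\qquad(\|\xi\|\ge n^\nu).\tag{A.2}
$$
Let $\zeta=\xi/\|\xi\|$. If $i=0$, put $\Theta=\zeta'U$, $\bar V=V$, and $\omega_l=1$.

If $i\ge1$, take two conditionally independent copies of $Q_{i+1}$. Put $\Theta=\zeta'(U^{(1)}-U^{(2)})$ and $\bar V=V^{(1)}V^{(2)}$. Let $\omega_l$ be the difference between the multiplicities of observation $l$ in the two copies. The left side of (A.2) then equals $E[\bar Ve^{\mathrm i\|\xi\|\Theta}]$. In both cases it suffices to bound this expectation.

The multiplicities are independent of the data and have bounded moments of each order. Moreover, w.o.p. at least $cn$ of the $\omega_l$ are nonzero. To see this, suppose that $cn$ observations have positive multiplicity in $Q_i$. At least half of them have multiplicity at most $2/c$. Each of these has probability bounded below of appearing in the first copy and not in the second. The bounded differences inequality, applied to the $2n$ draws, shows that a fixed fraction of all observations do so w.o.p. Induction on $i$ proves the claim.

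By Assumption 3, each observation can be generated by first tossing a coin with success probability $1/M$, and drawing from ${\rm Leb}\times\varpi$ on success. Let $J$ be the set of successes. Put $a_l=\zeta'\Sigma^{-1/2}\partial_{x_1}\ell(X_l)$ for $l\in J$. Choose a smooth $0\le\chi\le1$, compactly supported in $(0,1)$, such that $E[\chi(X_{l1})a_l^2\mid l\in J]\ge c$. Define
$$
\mathsf D=h\sum_{l\in J}\omega_l\chi(X_{l1})a_l\frac{\partial}{\partial X_{l1}},
\qquad
\mathsf d=h\sum_{l\in J}\omega_l\frac{\partial\{\chi(X_{l1})a_l\}}{\partial X_{l1}}.
$$
Integration by parts gives $E[\mathsf DY]=-E[\mathsf dY]$.

The sum $\mathsf d$ has conditionally independent centered terms, so it is $O_*(1)$. For $r\ge1$, direct differentiation shows that $\mathsf D^r\mathsf d$ and $\mathsf D^rS$ are $O_*(1)$, while $\mathsf D^r\mu_i=O_*(h)$. Hence all $\mathsf D^r\Theta$ and $\mathsf D^r\bar V$ are $O_*(1)$, and
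$$
\mathsf D\Theta=h^2\sum_{l\in J}\omega_l^2\chi(X_{l1})a_l^2+O_*(h).
$$
By Hoeffding's inequality, $\mathsf D\Theta\ge2c'>0$ w.o.p.

Multiply $\bar V$ by a smooth function of $\mathsf D\Theta$ that is zero below $c'$ and one above $2c'$. This changes the expectation by $O(n^{-A})$. Now apply repeatedly the identity
$$
E[Ye^{\mathrm i\|\xi\|\Theta}]
=\frac{\mathrm i}{\|\xi\|}E\Big[e^{\mathrm i\|\xi\|\Theta}(\mathsf D+\mathsf d)\frac{Y}{\mathsf D\Theta}\Big].
$$
Each application gains a factor $\|\xi\|^{-1}$ and leaves an $O_*(1)$ integrand. This proves (A.2).

**Inversion.** Since $4V=(1+V)^2-(1-V)^2$, we may assume $V\ge0$. Removing the event $\|U\|>h^{-1}$ costs $O(h^N)$. Bound the indicator of the remaining interval or ball above and below by mollifications $g_\pm$ at scale $h^N$. These satisfy $|\hat g_\pm|\le Ch^{-1}$ and $\int|\hat g_\pm|\le n^C$.

In the Fourier inversion formula, low frequencies contribute an error $O(h^N)$. By (A.2) and Markov's inequality, high frequencies contribute $O(h^N)$ w.o.p. Finally, $\int(g_+-g_-)|p_{V,U}|=O(h^N)$. ∎

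Four properties follow directly from the Fourier transforms that define $p_{V,U}$ and from Lemma 2.

**(P1)** The leading term of $p_{V,U}(x)$ is $\varphi(x-a)E[V\mid \mathsf AS=x-a]$, computed at $h=0$ with Gaussian $S$. Changing $U$ at order $h^r$ leaves the lower-order terms unchanged.

**(P2)** Suppose that $U$ is odd and $V$ is even, or odd, under $(S,h)\mapsto(-S,-h)$. Then $p_{V,U}$ is respectively even, or odd, under $(x,h)\mapsto(-x,-h)$.

**(P3)** For $k=1$, $p_{UV,U}(x)=x\,p_{V,U}(x)$ to each order.

**(P4)** For $k=1$, $i=0$, and another polynomial $V_1$,
$$
E\big[V(1\{U+hV_1>0\}-1\{U>0\})\big]
=h\,p_{VV_1,U}(0)-\tfrac12h^2p'_{VV_1^2,U}(0)+O(h^3).
$$

**Lemma 3.** *Let $r_j=j+1$ in the one-sided case and $r_j=2j+2$ in the two-sided case. There are smooth functions $z_j^\flat,e_j$, with $z_j^\flat(u,\mu',0)=z_0(u)$, such that w.o.p., uniformly for $u$ in a compact subset of $(0,1)$,*
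$$
\begin{aligned}
z_j(u;Q_i)&=z_j^\flat(u,\mu_i,h)+O(h^N),\\
\pi_j(u;Q_i)&=u+h^{r_j}e_j(u,\mu_i,h)+O(h^N).
\end{aligned}
$$
*In the two-sided case both functions are even in $h$.*

*Proof.* Consider a critical value that is w.o.p. within $O(h^N)$ of a smooth function $z^\flat(u,\mu_i,\mu_{i+1},h)$ equal to $z_0(u)$ at $h=0$. The event $R(H)\le z^\flat$ is the same as $R(U)\le z_0(u)$, where
$$
U=H-z^\flat+z_0(u)\ \ \text{(one-sided)},\qquad U=Hz_0(u)/z^\flat\ \ \text{(two-sided)}.\tag{A.3}
$$
By Lemma 1 and Taylor's formula, $U$ is w.o.p. within $O(h^N)$ of a polynomial statistic covered by Lemma 2.

Apply that lemma at $z_0(u)\pm Ch^N$. It shows that the conditional coverage equals a smooth function of $(u,\mu_i,h)$ up to $O(h^N)$, and this function equals $u$ at $h=0$. In the two-sided case, (P2) makes it even in $h$ whenever $z^\flat$ is. For $\pi_j$, uniformity in $u$ follows from monotonicity and a grid of mesh $h^N$. This proves the case $j=0$.

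Suppose the lemma holds for $j$ at every level $i$. The map $u\mapsto u+h^{r_j}e_j$ has a smooth inverse $\gamma(u,\mu',h)=u+h^{r_j}\bar e(u,\mu',h)$. By monotonicity, $\pi_j^{-1}(u;Q_i)=\gamma(u,\mu_i,h)+O(h^N)$. We may therefore take $z_{j+1}^\flat=z_j^\flat(\gamma,\mu',h)$.

Compare the critical values
$$
z_j^\flat(\gamma(u,\mu_{i+1},h),\mu_{i+1},h)
\quad\text{and}\quad
z_j^\flat(\gamma(u,\mu_i,h),\mu_{i+1},h).
$$
The second has conditional coverage $\pi_j(\gamma(u,\mu_i,h);Q_i)+O(h^N)=u+O(h^N)$. Since $\mu_{i+1}=\mu_i+hS_i$, the two expansions agree through order $h^{r_j}$. By (P1), the two coverages differ by $h^{r_j+1}$ times a smooth function, up to $O(h^N)$. In the two-sided case evenness improves this to $h^{r_j+2}$. ∎

**Proposition 1** is the case $i=0$ of Lemma 3.

The last lemma constructs the laws used in the power bounds. Put
$$
e=\Sigma^{-1/2}\ell,\qquad f_\perp=f-\mu-P[fe']e,\qquad \Xi=Pf_\perp f_\perp'.
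$$
The matrix $\Xi$ may be singular. Let $\tilde f$ be the stacked vector $(e,f_\perp)$, set to zero when its norm exceeds $n^{1/8}$, and let
$$(Z,Y)=h\sum_l\tilde f(X_l).$$
By the moment bounds and Bernstein's inequality, w.o.p. no observation is truncated and
$$
S_0=P[fe']Z+Y,\qquad \|(Z,Y)\|\le(\log n)^{2/3}.\tag{A.4}
$$
Let $P_{s,v}$ have density proportional to $\exp\{h(s,v)'\tilde f\}$ with respect to $P$. Its sample likelihood ratio is
$$
L_{s,v}=\exp\{s'Z+v'Y-\mathcal K(s,v)\},\qquad \mathcal K(s,v)=n\log Pe^{h(s,v)'\tilde f}.
$$

**Lemma 4.** *For $\|(s,v)\|\le2\log n$, we have $P_{s,v}\in\mathcal N_n(C\|(s,v)\|)$ and $E_PL_{s,v}^2\le e^{C\|(s,v)\|^2}$. Moreover, together with any fixed number of derivatives,*
$$
\begin{aligned}
\mathcal K(s,v)&=\tfrac12(\|s\|^2+v'\Xi v)+h\operatorname{poly}(s,v)+O(h^N),\\
\sqrt n\,\Sigma^{-1/2}\{\eta(P_{s,v})-\eta(P)\}&=s+h\operatorname{poly}(s,v)+O(h^N).
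\end{aligned}
$$
*Let $\eta_n=\eta(P)-h\Sigma^{1/2}t$ with $t$ bounded, and let $\|v\|\le\log n$. The equation $\eta(P_{s,v})=\eta_n$ has a unique solution in this range, and*
$$s(v)=-t+h\operatorname{poly}(v)+O(h^N),$$
*again with derivatives. If $k=1$ and $P$ is correctly specified, then $P_{s(v_0),v_0}$ is correctly specified for some $v_0=O(h)$.*

*Proof.* As functions of $h(s,v)$, both $\mathcal K/n$ and $\eta(P_{s,v})$ have bounded derivatives on a ball of radius $cn^{-1/8}$. On that ball the density lies in $[1/2,3/2]$. Truncation changes any fixed moment by $O(h^{N+2})$. Since $Pee'=I$ and $Pef_\perp'=0$, Taylor's formula and the implicit function theorem give the expansions and the neighborhood bound. Also $E_PL_{s,v}^2=\exp\{\mathcal K(2s,2v)-2\mathcal K(s,v)\}$.

For the last claim, choose
$$
\theta_n=\theta_0-th(G_0'\Omega^{-1}G_0)^{-1}\nabla\eta'/\sigma+O(h^2)
$$
with $\eta(\theta_n)=\eta_n$. The function $g(\theta_0)$ is linear in $(e,f_\perp)$. Tilt $P$ by the exponential of $hc'g(\theta_0)$, truncated as above. The implicit function theorem gives a $c$ for which $g(\theta_n)$ has mean zero, with
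$$h\Omega c+G_0(\theta_n-\theta_0)=O(h^2).$$
By (3.2), $c'g$ equals $-te$ plus a linear combination of $g$ with $O(h)$ coefficients. The tilted law is thus $P_{s,v_0}$ with $v_0=O(h)$. It is correctly specified with parameter $\theta_n$, so $s=s(v_0)$. ∎

### A.3 Proof of Theorem 1

Write $S=S_0$. Let $\Lambda$ be the quadratic Taylor term of $\eta^\flat$ at $\mu$, and let $\Upsilon$ be the linear term of $\log\sqrt{\Sigma^\flat}$. Since $T_n=H(P,P_n)+t\sigma/\hat\sigma$, Lemmas 1 and 3 give, w.o.p.,
$$
T_n-z_j(1-\alpha;P_n)=U_t+O(h^N),
$$
where, for a constant $c_1$ that does not depend on $t$,
$$
U_t=Z+t-z+h\{\Lambda(S)/\sigma-(Z+t)\Upsilon(S)-c_1\}+h^2\operatorname{poly}(S).\tag{A.5}
$$
Let $\mathcal E$ be the event on which this expansion and (A.4) hold.

**Step 1: the rejection boundary.** Regard $U_t$ as a polynomial in $(Z,Y)$. Start from $b=z-t$ and repeat $N$ times the update $b\leftarrow b-U_t(b,Y)$. This yields
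$$
b(Y)=z-t+h\operatorname{poly}(Y),\qquad U_t(b(Y),Y)=h^N\operatorname{poly}(Y).
$$
Since $\partial_ZU_t=1+o(1)$ in the relevant range, on $\mathcal E$ we have
$$
T_n-z_j(1-\alpha;P_n)=(Z-b(Y))(1+o(1))+O(h^{N-1}).\tag{A.6}
$$

**Step 2: matching the likelihoods.** Write $P_v=P_{s(v),v}$, $L_v=L_{s(v),v}$, and $s_0=s(0)$. Because $P_{0,0}=P$, Lemma 4 gives $s_0=-t(1+O(h))$. For a multi-index $m$, the same lemma gives
$$
\partial_v^mL_v\big|_{v=0}=L_0\{J_m(Y)+h\operatorname{poly}(Z,Y)\},
\qquad J_m(Y)=\partial_v^me^{v'Y-v'\Xi v/2}\big|_{v=0}.\tag{A.7}
$$
Each $J_m$ is $Y^m$ plus terms of lower degree. Every polynomial is therefore a combination of the $J_m$, with bounded coefficients, even when $\Xi$ is singular.

Put $c_0=\exp\{-s_0(z-t)+\mathcal K(s_0,0)\}$, which is positive and bounded. At $Z=b(Y)$, with $Y$ in the range (A.4),
$$
L_0^{-1}=c_0+th\operatorname{poly}(Y)+O(th^N).
$$

I construct a constant-coefficient differential operator $\mathcal D$ in $v$, starting from $\mathcal D=c_0$. Suppose that on the boundary
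$$
L_0^{-1}\{1-\mathcal DL_v|_{v=0}\}=th^r\sum_ma_mJ_m(Y)+O(th^N).
$$
Add $th^r\sum_ma_m\partial_v^m$ to $\mathcal D$. By (A.7), the same representation then holds with $r+1$ in place of $r$. After finitely many steps,
$$
\mathcal L:=\mathcal DL_v|_{v=0}=L_0\{c_0+th\operatorname{poly}(Z,Y)\}
$$
equals $1+O(th^{N-1})$ on the boundary. The coefficients of $\mathcal D-c_0$ are $O(th)$.

In the relevant range $\mathcal L>0$ and $\partial_Z\log\mathcal L=-t(1+o(1))$. Thus, on $\mathcal E$,
$$
\log\mathcal L=-t\{(Z-b(Y))(1+o(1))+O(h^{N-1})\}.\tag{A.8}
$$

**Step 3: the Neyman–Pearson identity.** Suppose that $\mathcal E$ occurs and that $|Z-b(Y)|>Ch^{N-1}$ for a sufficiently large $C$. By (A.6) and (A.8), $\delta_j=1$ exactly when $\mathcal L<1$. Since $0\le\delta\le1$,
$$
(\delta-\delta_j)(1-\mathcal L)=-|\delta-\delta_j|\,|1-\mathcal L|.
$$
On the rest of $\mathcal E$, both sides are $O(h^{N-1})$. The complement of $\mathcal E$ is negligible by the Cauchy–Schwarz inequality, because $E_P\mathcal L^2\le C$.

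Write $d(v)=d(P_v)=E_P[(\delta-\delta_j)L_v]$. Taking expectations gives
$$
d(P)+E_P\big[|\delta-\delta_j|\,|1-\mathcal L|\big]=(\mathcal Dd)(0)+O(h^{N-1}).\tag{A.9}
$$
Equations (A.6) and (A.8) also show that, on $\mathcal E$,
$$|1-\mathcal L|\ge ct\min\{1,|T_n-z_j(1-\alpha;P_n)|\}-Ch^{N-1}.$$

**Step 4: bounding the derivatives.** For $\|v\|\le1$, $P_v$ lies in $\mathcal H_n(K)$ for a fixed $K$. Each derivative of $d(v)$ is bounded uniformly over tests, because $E_P|\partial_v^mL_v|\le C$.

Apply Taylor's formula on a ball of radius $x\le1/2$ and use the equivalence of norms on polynomials of bounded degree. For $\|v\|\le1/2$ and any fixed $D>|m|$, this gives
$$
|\partial^md(v)|\le C\Big(x^{-|m|}\sup_{\|v'\|\le1}|d(v')|+x^{D-|m|}\Big).
$$
Take $x$ to be a sufficiently small negative power of $n$, and then take $D$ large. For the finitely many derivatives needed,
$$
|\partial^md(v)|\le Cn^\varepsilon\sup_{\|v'\|\le1}|d(v')|+Cn^{-A}.\tag{A.10}
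$$

Let $v_0$ be as in Lemma 4 if $P$ is correctly specified, and let $v_0=0$ otherwise. Take $P_{v_0}$ as the law $P_0$ in the theorem. Both $v_0$ and the coefficients of $\mathcal D-c_0$ are $O(h)$, so
$$
(\mathcal Dd)(0)\le c_0d(v_0)+Chn^\varepsilon\sup_{\mathcal H_n(K)}|d|+Cn^{-A}.
$$
Together with (A.9), this proves (5.1). Proposition 1 then gives (5.2). ∎

### A.4 Proof of Theorem 2

Use Lemma 4 with null value $\eta(P)$, so that $s(v)=h\operatorname{poly}(v)+O(h^N)$. By (A.3), on an event $\mathcal E$ that holds w.o.p. and implies (A.4), the test rejects when $\|U\|+O(h^N)>z$, where $U=Z+h\operatorname{poly}(Z,Y)$.

For a unit vector $\zeta$, start from $b=z$ and iterate
$$b\leftarrow b-\{\|U(b\zeta,Y)\|^2-z^2\}/(2z).$$
This gives a radius $b(\zeta,Y)=z+h\operatorname{poly}(\zeta,Y)$. On $\mathcal E$, it describes the rejection boundary along the ray through $\zeta$ to within $O(h^{N-1})$.

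Let $d\omega$ be the uniform law on the unit sphere of $\mathbf R^k$. Let $\gamma(dv)$ be the standard normal law restricted to $\|v\|\le\log n$. For a polynomial $p$ to be chosen, set
$$
\mathcal L_0=c\int L_{s(v),v}\,\gamma(dv),\qquad
\mathcal L_1=\iint L_{t\omega,v}\{1+hp(\omega,v)\}\,d\omega\,\gamma(dv),
$$
where $c=\int e^{tz\omega_1-t^2/2}d\omega$.

Two operators determine the expansion of these integrals. The first is
$$
(\mathcal Sp)(\zeta)=\int e^{tz\omega'\zeta-t^2/2}p(\omega)\,d\omega.
$$
By the Funk–Hecke formula, it multiplies spherical harmonics of each degree by a positive constant. It is therefore a bijection on polynomials of bounded degree restricted to the sphere. For $k=1$ the two constants are $e^{-t^2/2}\cosh(tz)$ and $e^{-t^2/2}\sinh(tz)$.

The second operator is
$$
(\mathcal Tp)(Y)=Ep(\tilde v),\qquad \tilde v\sim N\big((I+\Xi)^{-1}Y,(I+\Xi)^{-1}\big).
$$
It acts on the terms of highest degree by an invertible linear substitution. So it too is a bijection, with bounded inverse on polynomials of bounded degree.

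Let $J(Y)$ be the standard normal integral of $e^{v'Y-v'\Xi v/2}$ over $v$. In the range (A.4),
$$\int p(v)e^{v'Y-v'\Xi v/2}\gamma(dv)=J(Y)\{\mathcal Tp(Y)+O(h^N)\}.$$
By Lemma 4, with $p=0$ and at $Z=b(\zeta,Y)\zeta$,
$$
(\mathcal L_1-\mathcal L_0)/J(Y)=h\operatorname{poly}(\zeta,Y)+O(h^N).
$$
If the polynomial residual is $h^rp_r$, subtract $h^{r-1}(\mathcal S\otimes\mathcal T)^{-1}p_r$ from $p$. The residual becomes $h^{r+1}\operatorname{poly}$. After finitely many steps it is $O(h^{N-1})$. For large $n$, $1+hp$ is positive on the domain of integration.

On $\mathcal E$,
$$
(\mathcal L_1-\mathcal L_0)/J(Y)=(1+o(1))\int e^{t\omega'Z-t^2/2}d\omega-c(1+o(1)).
$$
Outside the shell $z/2\le\|Z\|\le3z/2$, this has the sign of $\|Z\|-z$. Inside the shell, differentiation under the integrals shows that its radial derivative lies between two positive constants. Hence
$$(\delta-\delta_j)(\mathcal L_1-\mathcal L_0)\le Ch^{N-1}\mathcal L_0\quad\text{on }\mathcal E.$$

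To handle the complement, split the integrals at $\|v\|=D\sqrt{\log n}$. The outer part has mass $O(n^{-A})$ for large $D$. On the inner part, Lemma 4 bounds $E_PL^2$ by a fixed power of $n$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ then contributes $O(n^{-A})$.

Taking expectations and normalizing the two positive mixing measures proves the inequality. Lemma 4 gives the statements on their supports, and Proposition 1 gives the final claim. ∎

### A.5 Proof of Theorem 3

**Step 1: computing $B$.** Let $a=c'g$ with $G_0'c=0$, and consider $(1+\epsilon a)P$. To first order the equations (3.1) give $\theta=\theta_0$ and $\lambda=-\epsilon c$. For ETEL they also give $\kappa=-\epsilon c$ and $\tau=1$. Denote the coefficients of $\epsilon^2$ by a subscript 2.

For EL and ET,
$$
-(1+\epsilon a)\rho_1(\lambda'g)=1+\epsilon^2\{\lambda_2'g-(1+\rho_3(0)/2)a^2\}+O(\epsilon^3).
$$
The equations at order $\epsilon^2$ are therefore
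$$G_0'\lambda_2=0,\qquad G_0\theta_2+\Omega\lambda_2=(1+\rho_3(0)/2)P[a^2g].$$
Hence $\nabla\eta\,\theta_2=-(1+\rho_3(0)/2)P[\ell a^2]$. Here $\rho_3(0)=-2$ for EL and $\rho_3(0)=-1$ for ET.

For ETEL, the first two blocks of (3.1) give $G_0'\kappa_2=0$ and $G_0\theta_2+\Omega\kappa_2=0$. Thus $\theta_2=0$. This proves the stated values of $B$.

**Step 2: comparing the functionals.** Let $f$ include the functions for both systems. Let $\mathcal R$ be the range of its covariance matrix, so that $f-\mu\in\mathcal R$ almost surely. Define the linear map $W$ on $\mathcal R$ by $W(f-\mu)=w$. Put $\Delta=\tilde\eta^\flat-\eta^\flat$. Efficiency makes $\Delta(\mu)=0$ and makes its gradient vanish on $\mathcal R$.

Let $a$ be bounded, with $Pa=0$ and $Paw=0$. Then $G_0\vartheta+P[ga]=0$ for some $\vartheta$. Choose a bounded mean-zero vector function $b$ with $P[gb']$ nonsingular. The equation
$$P[(1+\epsilon a+c_\epsilon'b)g(\theta_0+\epsilon\vartheta)]=0$$
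has a solution $c_\epsilon=O(\epsilon^2)$. This is a curve of correctly specified laws, and the two influence functions agree along it.

Differentiating that equality shows that the Hessian of $\Delta$ on $\mathcal R$ annihilates $P[fa]$. These vectors fill the kernel of $W$ in $\mathcal R$. By Step 1,
$$
\Lambda\ \text{vanishes on the span of the columns of }P[fw'].\tag{A.11}
$$
Together with (5.3), this gives
$$
\Delta(\mu+hS)=h^2W(S)'BW(S)+O(h^3\|S\|^3),\qquad S\in\mathcal R.\tag{A.12}
$$

**Step 3: the right side of (A.9).** Take $\delta=\tilde\delta_j$. Under $P_v$, the hypothesis $\eta=\eta_n$ is true. By (A.12) and $P[we]=0$,
$$\tilde\eta(P_v)-\eta_n=h^2W_v'BW_v+O(h^3),\qquad W_v=P[wf']v.$$
Proposition 1 and (P4), applied at $P_v$, give
$$
d(v)=h\,d_1(v)+O(h^2),\qquad d_1(v)=\varphi(z)W_v'BW_v/\sigma,
$$
uniformly for $\|v\|\le1$.

The argument for (A.10) applies to $d-hd_1$. It shows that the required derivatives of this difference are $O(h^2n^\varepsilon)$. At the correctly specified law $P_{v_0}$, both tests have size $\alpha+O(h^3)$ because $j\ge2$. Since $v_0=O(h)$, it follows that $d(0)=o(h^2)$.

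By (A.5) and the construction of $\mathcal D$,
$$\mathcal D=c_0+h\mathcal D_1+h^2\mathcal D_2,$$
where both operators have bounded coefficients. The operator $\mathcal D_1$ has order at most two, and its second-order part is a multiple of $\Lambda(\partial_v)$.

The lower-order part of $\mathcal D_1$ gives zero on the quadratic form $d_1$ at $v=0$. The quantity $\Lambda(\partial_v)d_1$ is a linear combination of values of the bilinear form of $\Lambda$ on pairs of columns of $P[fw']$. It vanishes by (A.11). Hence $(\mathcal Dd)(0)=o(h^2)$.

**Step 4: the penalty in (A.9).** The two variance estimators have the same linear Taylor term on $\mathcal R$. Indeed, by (A.12) the difference between those terms is $4P[\ell w']BW(S)=0$. Thus the polynomial (A.5) for $\tilde\delta_j$ is $U_t+hV$, where
$$
V=W(S)'BW(S)/\sigma-c_2+h\operatorname{poly}(S)
$$
and $c_2$ does not depend on $t$.

In the Gaussian limit, $W(S)$ is standard normal and independent of $Z$. At $t=0$ both tests have size $\alpha+O(h^3)$, so (P4) forces $c_2=\operatorname{tr}(B)/\sigma$. The limiting value of $EV^2$ is therefore $2\operatorname{tr}(B^2)/\sigma^2$.

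By Lemma 2, replacing the tests by their polynomial versions changes them with probability $O(h^N)$. When they disagree on $\mathcal E$, we have $U_t=o(1)$. Then (A.8) gives $|1-\mathcal L|=t|U_t|(1+o(1))+O(h^{N-1})$. By (P4), (P3), and (P1),
$$
\begin{aligned}
E\big[U_t(1\{U_t>0\}-1\{U_t+hV>0\})\big]
&=\tfrac12h^2p_{V^2,U_t}(0)+O(h^3)\\
&=h^2\varphi(z-t)\operatorname{tr}(B^2)/\sigma^2+O(h^3).
\end{aligned}
$$
Substitution in (A.9) proves (5.4). ∎

### A.6 Proof of Theorem 4

Choose a linear combination $W$ of $\sqrt n\,\hat\lambda$ with asymptotic variance one under $P$, and with asymptotic covariance $\varrho\ne0$ with $\Upsilon(S)$. For constants $a,b$, let $\delta$ reject when
$$
T_n+haW-h^2b>z_j(1-\alpha;P_n).
$$
By Lemmas 1 and 2, $W$ may be replaced by its Taylor polynomial.

At every correctly specified law, this polynomial is odd under $(S,h)\mapsto(-S,-h)$. Its linear term is a combination of overidentifying residuals and is therefore uncorrelated with $Z$. By (P1) and (P2), at $P$,
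$$p_{W,H}(y)=h\varphi(y)m(y)+O(h^2)$$
for an even polynomial $m$.

In (A.5), $U_t=H+t-z-h(t\Upsilon(S)+c_1)+h^2\operatorname{poly}(S)$. Expanding the Fourier transform and using (P1) gives, with $y=z-t$,
$$
p_{W,U_t}(0)=h\varphi(y)\{m(y)-\varrho ty\}+O(h^2).
$$
Thus (P4) yields
$$
d(P)=h^2\varphi(y)\big[a\{m(y)-\varrho ty\}-b+a^2y/2\big]+O(h^3).\tag{A.13}
$$

The same calculation applies with $t=0$ at every correctly specified $P'\in\mathcal H_n(K)$. Its coefficients are smooth functions of finitely many moments and derivatives, which are within $O(h)$ of their values at $P$. Choosing
$$b=am(z)+a^2z/2$$
therefore proves (a).

At any $P'\in\mathcal H_n(K)$, $\sqrt n\,\lambda(P')$ is bounded. So $W$ still has a polynomial expansion with bounded coefficients, and (P4) proves (b).

Finally, put
$$D(t)=m(z-t)-m(z)-\varrho t(z-t),\qquad a=D(t)/t.$$
Then (A.13) becomes
$$
d(P)=\frac{\varphi(z-t)D(t)^2}{2tn}+O(n^{-3/2}).
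$$
The polynomial $D$ is not identically zero. If it were, then $m(y)=m(z)+\varrho(z-y)y$ for all $y$, which is not even because $\varrho z\ne0$. Hence (c) holds for all but finitely many $t$. ∎

## References

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer.

Bally, V., and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22, 2442–2485.

Beran, R. (1982). Estimated sampling distributions: the bootstrap and competitors. *Annals of Statistics*, 10, 212–225.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *Journal of the American Statistical Association*, 83, 687–697.

Bhattacharya, R. N., and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Annals of Statistics*, 6, 434–451.

Bickel, P. J., Chibisov, D. M., and van Zwet, W. R. (1981). On efficiency of first and second order. *International Statistical Review*, 49, 169–175.

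Bravo, F. (2003). Second-order power comparisons for a class of nonparametric likelihood-based tests. *Biometrika*, 90, 881–890.

Brown, B. W., and Newey, W. K. (2002). Generalized method of moments, efficient bootstrapping, and improved inference. *Journal of Business and Economic Statistics*, 20, 507–517.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics*, 3, 1189–1242.

Elliott, G., Müller, U. K., and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica*, 83, 771–811.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Hall, P., and Horowitz, J. L. (1996). Bootstrap critical values for tests based on generalized-method-of-moments estimators. *Econometrica*, 64, 891–916.

Hall, P., and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika*, 75, 661–671.

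He, S., Lam, H., and Yan, Y. (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

Hellerstein, J. K., and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Review of Economics and Statistics*, 81, 1–14.

Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.

Lee, S. (2016). Asymptotic refinements of a misspecification-robust bootstrap for GEL estimators. *Journal of Econometrics*, 192, 86–104. arXiv:1806.00953.

Lehmann, E. L., and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Newey, W. K., and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72, 219–255.

Pfanzagl, J. (1974). On the Behrens–Fisher problem. *Biometrika*, 61, 39–47.

Pfanzagl, J. (1985). *Asymptotic Expansions for General Statistical Models*. Springer.

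Pfanzagl, J., and Wefelmeyer, W. (1978). An asymptotically complete class of tests. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 45, 49–72.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics*, 35, 634–672.

Song, K. (2018). A uniform-in-$P$ Edgeworth expansion under weak Cramér conditions. arXiv:1806.01431.

Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Transactions of the American Mathematical Society*, 54, 426–482.

Welch, B. L. (1947). The generalization of "Student's" problem when several different population variances are involved. *Biometrika*, 34, 28–35.
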